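# Logarithmically Many Modes Make Optimal Switching Intractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal switching over $T$ periods, with bounded rewards, $k$ controlled modes, and an exogenous process that can be simulated. Optimal stopping is the case $k=1$, which can be solved to any fixed accuracy in polynomial time. We prove that with $k=O(\log T)$ it is PSPACE-hard to distinguish value $1$ from value at most $1/8$. This holds even when the noise is i.i.d. and the only path-dependent reward is a terminal payoff given by a circuit. We also prove, unconditionally, that in the worst case simulation methods need $\exp(\Omega(\min\{2^{ck},T^c\}))$ steps to reach accuracy $1/4$, where $c>0$ is an absolute constant. Unless PSPACE = MA, some of these problems have no value function approximation of polynomial size and magnitude whose martingale duality gap is at most $1/2$. A complementary upper bound shows that $\exp(T^{o(1)})$ steps suffice for fixed accuracy when $k=o(\log T/\log\log T)$. The results are asymptotic, and the constants in the hard instances are very large.

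*Key words:* dynamic programming; optimal switching; pathwise optimization; information relaxation; interactive proofs

## 1. Introduction

Consider a system that is operated in one of $k$ modes over $T$ periods. In each period the operator observes a Markov process $\{x_t\}$ that she cannot influence. She then either selects the next mode or stops, and receives a reward that depends on $x_t$. With one mode, this is optimal stopping. With several, it is the usual model of swing options, commodity storage and flexible production.

For optimal stopping, a high-dimensional $x_t$ is manageable in two senses:

- *Bounds from basis functions.* The pathwise optimization (PO) method of Desai et al. (2012) finds the tightest martingale duality bound that a set of basis functions can generate. Its error is controlled by the best approximation of the value function in their span.
- *Guarantees without basis functions.* Goldberg and Chen (2018) reach any fixed accuracy with polynomially many simulations, whatever the exogenous process.

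Both results use the fact that decisions do not change the law of $\{x_t\}$. That remains true with several modes. The pathwise problem also remains easy, since it is a longest path problem on about $kT$ nodes. Dual bounds are therefore used in such models as well (Lai et al. 2010, Soheili et al. 2026). It is natural to hope that good basis functions exist whenever the controlled part of the state is small.

We show that this hope fails already at $O(\log T)$ modes, where the operator's past decisions affect the future through only $\log\log T+O(1)$ bits. Our contributions are as follows:

- *Hardness.* With $O(\log T)$ modes and a terminal payoff given by a circuit, approximating the value within a constant is PSPACE-hard (Theorem 2). With a black-box payoff, the worst-case simulation cost grows doubly exponentially in $k$ until it reaches $\exp(T^{\Omega(1)})$ (Theorem 1). These are the main results.
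- *Limits of martingale duality.* Unless PSPACE = MA, good penalties of polynomial size and magnitude do not always exist for these problems (Corollary 1). Unconditionally, iterating the pathwise operator can take $T^{\Omega(1)}$ rounds (Corollary 2).
- *Near optimality.* The number of modes in the $\exp(T^{\Omega(1)})$ lower bound cannot be reduced by more than a factor of order $\log\log T$ (Theorem 3).

The main device is a way for a control problem to call a subroutine while remembering a symbol. Storing the symbol in the mode would multiply the number of modes. We store it instead in the *date* at which the subroutine is entered, which only adds a constant number of modes. A recursion of depth $\log T$ then needs $O(\log T)$ modes.

Earlier hardness results for sequential decisions under uncertainty include Papadimitriou (1985), Condon et al. (1997) and Dyer and Stougie (2006). There the controller influences polynomially many bits, hence exponentially many modes. Kearns et al. (2002) give simulation lower bounds when actions steer the entire state. The sum-check protocol (Lund et al. 1992, Shamir 1992) can be read as a switching problem, but its field, and so its mode set, must grow with the number of rounds. We know of no earlier PSPACE-hardness result, or lower bound of the form $\exp(T^{\Omega(1)})$, with subpolynomially many modes. On the positive side, Cetin et al. (2025) and Zhang and Jaillet (2025) treat packing and convex problems with error proportional to $T$, and AmaniHamedani et al. (2026) give multiplicative guarantees for Bayesian stopping.

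Besides sum-check, we borrow several ideas. Alternating composition with batching appears in Reingold et al. (2016), and verifying matrix powers by repeated squaring in Thaler (2013). The algebraic query argument is due to Juma et al. (2009) and Aaronson and Wigderson (2009). The tensor format is that of Hackbusch and Kühn (2009). Theorem 2 is similar in spirit to the bottleneck theorem of Cai and Furst (1991), where the computation has exponentially many stages.

## 2. Formulation

Let $x_0,\ldots,x_T$ be a Markov chain on an arbitrary state space, with $x_0$ given and $T\ge2$. Write $\mathsf E_t$ for expectation given the history at time $t$. In mode $i$ at time $t$, the controller either stops and receives $g_t(i)$, or moves to a mode $j$ and receives $r_t(i,j)$. She must stop by time $T$. All rewards are measurable functions of $x_t$ with values in $[-1,1]$.

The optimal value function $J^*$ is the unique fixed point of the Bellman operator
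$$
(\mathcal BV)_t(i)\triangleq\max\Big\{g_t(i),\ \max_j\big(r_t(i,j)+\mathsf E_tV_{t+1}(j)\big)\Big\},\qquad(\mathcal BV)_T\triangleq g_T .
$$
The *value* of the problem is $J^*_0(i_0)$, for a given initial mode $i_0$.

A *simulation step* takes a time and a state. It returns the rewards there and an independent sample of the next state. Let $Q(k,T,\epsilon)$ be the least worst-case number of steps with which a randomized algorithm estimates the value of every such problem with mean absolute error at most $\epsilon$. Logarithms are to base 2.

### 2.1. Martingale Duality

For a bounded function $V$ of time, mode and state, let $\Delta V_{s+1}(j)\triangleq V_{s+1}(j)-\mathsf E_sV_{s+1}(j)$. The *pathwise operator* is
$$
(FV)_t(i)\triangleq\mathsf E_t\Big[\max\Big(g_\tau(i_\tau)+\sum_{s=t}^{\tau-1}\big(r_s(i_s,i_{s+1})-\Delta V_{s+1}(i_{s+1})\big)\Big)\Big].
$$
The maximum is taken on each sample path, over $t\le\tau\le T$ and mode sequences with $i_t=i$. Then $FV\ge J^*$ for every $V$, with equality for $V=J^*$ (Brown et al. 2010). The PO method minimizes $(FV)_0(i_0)$ over the span of the basis functions.

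### 2.2. Target Problems

Let $\xi_1,\xi_2,\ldots$ be independent and uniform on a fixed finite alphabet. A *board* of length $T'$ and width $k$ consists of $k$ modes and, for each period $t\le T'$ and each value of $\xi_t$, a set of *legal* moves. In each period the controller observes $\xi_t$ and then moves.

A *target problem* consists of a board, an initial mode, and a function $G$ from noise sequences to modes. The controller wins if all her moves are legal and her final mode is $G(\xi_1,\ldots,\xi_{T'})$.

This is a switching problem with $x_t=(\xi_1,\ldots,\xi_t)$ and $T=T'+1$, in which only staying put is legal at time 0. Legal moves earn $0$. Illegal moves and early stopping earn $-1$. Stopping at $T$ earns $1$ in mode $G$ and $0$ otherwise. The total reward is $1$ on a win and at most $0$ otherwise. Hence the value is at most the largest winning probability, and it equals $1$ if the controller can win surely.

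## 3. The Amplification Method

Let $\mathbb F$ be the field with $q=2^{13}$ elements. Let $I$ be the disjoint union of $\mathbb F$ and $\mathbb F^2$, so that $|I|\le2^{32}$. The noise alphabet is $\mathbb F^I$. A period that needs only a few random field elements uses fixed coordinates of its noise. All moves that we do not declare legal are illegal.

### 3.1. Reductions

A *statement space* is a set $\mathcal S$ with a map $\operatorname{val}:\mathcal S\to\mathbb F$. Statements will be functions of the noise alone. The mode will hold the controller's *claim* about the value of the current statement.

A *reduction* from $\mathcal S$ to $\mathcal S'$ with error $e$ has two parts. The first is a board whose modes include $\mathbb F$, and on which every legal path that starts in $\mathbb F$ ends in $\mathbb F$. The second is a map sending an input $\sigma\in\mathcal S$ and the noise to an output $\sigma'\in\mathcal S'$. For every $\sigma$ and every initial mode $a\in\mathbb F$, we require:

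1. *Completeness.* If $a=\operatorname{val}(\sigma)$, some nonanticipative strategy is surely legal and ends in mode $\operatorname{val}(\sigma')$.
2. *Soundness.* If $a\ne\operatorname{val}(\sigma)$, every nonanticipative strategy has probability at most $e$ of being legal and ending in mode $\operatorname{val}(\sigma')$.

The board does not depend on $\sigma$.

Two reductions can be run in sequence, the output of the first being the input of the second. Their lengths add. Their errors add too, since a false claim must become true in one of them. The width is the larger of the two widths, since modes outside $\mathbb F$ can be reused.

### 3.2. Storing a Claim in the Date

Call a statement space *linear* if it is a vector space over $\mathbb F$ and $\operatorname{val}$ is linear.

**Lemma 1 (Amplification).** *Let $\Pi$ be a reduction into a linear space, with length $T'$, width $k$ and error $e$. There is a reduction between the same spaces with length $|I|(T'+2)+3$, width $k+\kappa$ and error $e^2+1/q$, where $\kappa$ is an absolute constant. Its output is*
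$$
\sum_{j\in I}\alpha_j\sigma'_j,\tag{1}
$$
*where the $\sigma'_j$ are the outputs of independent copies of $\Pi$ on the same input, and $\alpha\in\mathbb F^I$ is the noise of the last period.*

**Proof.** Add new *waiting modes* $[a]$, $[a,b]$ and $[a,b,b']$ for $a,b,b'\in\mathbb F$, and a new mode for each vector $y\in\mathbb F^I$. A controller in a waiting mode must stay there unless one of the following rules moves her.

1. In the first period, mode $a$ moves to $[a]$.
2. For each $a\in\mathbb F$ in turn, run a copy of $\Pi$ with fresh noise, indexed by $a$. In the period before this copy, $[a]$ must move to $a$. In the period after it, each mode $b\in\mathbb F$ must move to $[a,b]$.
3. For each $(a,b)\in\mathbb F^2$ in turn, run a copy indexed by $(a,b)$. Before it, $[a,b]$ must move to $a$. After it, each $b'\in\mathbb F$ must move to $[a,b,b']$.
4. From $[a,b,b']$, the controller moves to any $y\in\mathbb F^I$ with $y_a=b$ and $y_{(a,b)}=b'$.
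5. The noise $\alpha$ is revealed, and $y$ moves to $\sum_j\alpha_jy_j$.

While the controller is inside a copy, her mode does not record $a$ or $b$. The rule that follows the copy restores them from its index.

A legal path from $a$ passes through exactly two copies, and enters both with claim $a$. If $a$ is true, the controller plays the complete strategy in both. She then chooses $y_j=\operatorname{val}(\sigma'_j)$ for all $j$, which uses only past noise. By linearity she ends at the value of (1).

Suppose $a$ is false. Each of her two copies is determined before its noise is drawn. Soundness therefore applies conditionally on the past, and the probability that she legally leaves both with true claims is at most $e^2$. On any other legal path, $y$ differs from $(\operatorname{val}(\sigma'_j))_j$. Since $\alpha$ is uniform and is drawn after $y$ is chosen, her final claim is then true with probability $1/q$. □

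The *join* $\Pi_1*\Pi_2$ is obtained by running $\Pi_1$ and then $\Pi_2$, and applying Lemma 1 to the result. Only the output space of $\Pi_2$ needs to be linear. Call a reduction *basic* if its error is at most $1/8$ and its length and width are bounded by absolute constants.

**Lemma 2.** *A reduction built from basic reductions by joins, nested to depth at most $D$, has error at most $1/8$, width $O(D+1)$ and length $2^{O(D+1)}$.*

**Proof.** We have $(1/8+1/8)^2+1/q\le1/8$. A join adds $\kappa$ to the larger width and multiplies the larger length by at most a constant. □

### 3.3. Sweeps

Fix a linear statement space $\mathcal V$. Let $\mathcal P_m$ be the space of polynomials in $m$ variables, with coefficients in $\mathcal V$ and degree at most 5 in each variable. It is a linear statement space under
$$
\operatorname{val}(p)\triangleq\sum_{s\in\{0,1\}^m}\operatorname{val}(p(s)).
$$

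A *sum-check round* (Lund et al. 1992) is the following reduction from $\mathcal P_m$ to $\mathcal P_{m-1}$. From mode $a$, the controller moves to any polynomial $h\in\mathbb F[X]$ of degree at most 5 with $h(0)+h(1)=a$. A uniform $z\in\mathbb F$ is then revealed, and she must move to $h(z)$. The output is $p(z,\cdot)$.

With a true claim she can choose $h^*(X)=\sum_s\operatorname{val}(p(X,s))$. With a false claim she must choose $h\ne h^*$, and these two polynomials agree at no more than five points. So the error is $5/q$. A *block* of 128 consecutive rounds has error $640/q<1/8$, and is basic.

For $m=128\cdot2^D$, the *sweep* is the reduction from $\mathcal P_m$ to $\mathcal V$ obtained by joining $2^D$ consecutive blocks along a complete binary tree. A *labeling* $\mathbf j$ assigns an element of $I$ to each of the $2^D-1$ internal nodes of this tree.

**Lemma 3.** *The output of the sweep on input $p$ is*
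$$
\sum_{\mathbf j}\Big(\prod_\nu\alpha_\nu(\mathbf j)\Big)\,p\big(z_1(\mathbf j),\ldots,z_{2^D}(\mathbf j)\big),\tag{2}
$$
*where $\nu$ ranges over the internal nodes. The coefficient $\alpha_\nu(\mathbf j)\in\mathbb F$ depends only on the labels of $\nu$ and its ancestors. The point $z_\lambda(\mathbf j)\in\mathbb F^{128}$ depends only on the labels of the ancestors of leaf $\lambda$. Both are read from the noise and do not depend on $p$.*

**Proof.** Use induction on $D$, allowing $p$ to have further variables that the sweep leaves untouched. A single block substitutes one point. For $D>0$, copy $j$ at the root runs the sweep of the left subtree and then that of the right subtree. Apply the induction hypothesis to each. The output of this copy is a sum over pairs of labelings of the two subtrees, with coefficients and points read from the noise of copy $j$. Formula (1) multiplies it by $\alpha_j$ and sums over $j$, which becomes the label of the root. □

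## 4. Hardness Results

### 4.1. A Lower Bound for Simulation

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $k,T\ge1/c$,*
$$
\log Q(k,T,1/4)\ \ge\ \min\{2^{ck},T^c\}.
$$
*The bound holds for target problems on a known board, even if the algorithm may evaluate $G$ at noise sequences of its choice and only these evaluations are counted.*

**Proof.** Take $\mathcal V=\mathbb F$, with $\operatorname{val}$ the identity, and use the board of the sweep on $m=128\cdot2^D$ variables. Let $p$ have degree at most 2 in each variable. Let $G$ be the output (2), and start in mode $0$. By Lemma 2, the value is $1$ if $\operatorname{val}(p)=0$ and at most $1/8$ if $\operatorname{val}(p)=1$.

One evaluation of $G$ can be answered by evaluating $p$ at no more than $|I|^{2^D}\le2^{m/4}$ points. An algorithm that makes fewer than $2^{3m/4}$ evaluations of $G$ can thus be run with fewer than $2^m$ evaluations of $p$.

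Fix the algorithm's random bits and a transcript of these evaluations, and let $S$ be the set of points in it. The multilinear polynomials form a space of dimension $2^m$, so some nonzero multilinear $h$ vanishes on $S$. There is a Boolean point $s$ with $h(s)\ne0$. Let $\delta_s$ be the multilinear indicator of $s$, and put $d=h\delta_s/h(s)$. Then $d$ has degree at most 2 in each variable, vanishes on $S$, and has $\operatorname{val}(d)=1$.

Adding $d$ is a bijection from the polynomials with this transcript and value $0$ to those with this transcript and value $1$. So the algorithm's output has the same law whether $p$ is uniform subject to $\operatorname{val}(p)=0$ or subject to $\operatorname{val}(p)=1$. Accuracy $1/4$ would make its mean at least $3/4$ in the first case and at most $3/8$ in the second, a contradiction.

The board has width $O(D+1)$ and length $2^{O(D+1)}$. Take the largest $D$ allowed by $k$ and $T$, and pad with unused modes and idle periods. □

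### 4.2. PSPACE-Hardness

The payoff (2) has exponentially many terms, so Theorem 1 says nothing about efficiently computable payoffs. To obtain one, we apply sweeps repeatedly, each time to the sum over labels left by the previous sweep.

**Theorem 2.** *Consider target problems with horizon $T$ and $O(\log T)$ modes, in which the board is given explicitly and $G$ is given by a Boolean circuit of size $T^{O(1)}$. It is PSPACE-hard to distinguish value $1$ from value at most $1/8$.*

Backward recursion computes the value in polynomial space, so this promise problem is PSPACE-complete.

**Proof.** *Step 1: Matrix powers.* Fix a one-tape machine that decides a PSPACE-complete language in polynomial space. Encode its configurations as strings in $\Sigma^n$, where $\Sigma$ is a fixed alphabet and $n$ is a power of two, polynomial in the input length. Each symbol of the next configuration is a function of three neighboring symbols of the current one. We may assume that there is a unique accepting configuration $\mathrm{acc}$, and that it is a fixed point.

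Let $A$ be the zero-one matrix of this map on $\Sigma^n$, regarded over $\mathbb F$, and let $A_d\triangleq A^{2^d}$. Let $n'=O(n)$ be a power of two with $2^{n'}\ge|\Sigma|^n$. Then $A_{n'}(\mathrm{start},\mathrm{acc})$ is $1$ if the input is accepted and $0$ otherwise. Also, $A_d(\mathrm{acc},\mathrm{acc})=1$ for all $d$.

These matrices lie in $\mathcal M\triangleq(\mathbb F^{\Sigma\times\Sigma})^{\otimes n}$. Write $\langle\cdot,\cdot\rangle$ for the entrywise bilinear pairing and $E_{ab}$ for the matrix units. Let $\mathcal L_d$ be the linear statement space $\mathcal M$ with $\operatorname{val}(L)=\langle L,A_d\rangle$. We construct a reduction from $\mathcal L_{d+1}$ to $\mathcal L_d$ of join depth $O(\log n)$.

*Step 2: Chains.* Let $B$ be the smallest power of two that is at least $\max\{128,\,64\log n,\,3\log|\Sigma|\}$. Thus $2^B=n^{O(1)}$.

A *chain of level $\ell$* has $n/2^\ell$ cells, each covering $2^\ell$ consecutive tensor positions. Cell $c$ has a variable $s_c\in\{0,1\}^B$ and three tables $w_c,u_c,v_c$. These are indexed by $s_c$ and have entries in $(\mathbb F^{\Sigma\times\Sigma})^{\otimes2^\ell}$. Adjacent cells share a scalar table $\psi_c(s_c,s_{c+1})$. The chain represents the element
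$$
M=\sum_s\ \prod_c\psi_c(s_c,s_{c+1})\ \Big(\bigotimes_cw_c(s_c)\Big)\otimes\Big(\bigotimes_cu_c(s_c)\Big)\otimes\Big(\bigotimes_cv_c(s_c)\Big)\tag{3}
$$
of $\mathcal M^{\otimes3}$. Unused values of $s_c$ are removed by setting $w_c(s_c)=0$.

The intermediate statements consist of the input $L\in\mathcal L_{d+1}$ together with a chain. Their value is $\langle M,L\otimes A_d\otimes A_d\rangle$.

At level 0, let $s_c$ encode $(a,b,b')\in\Sigma^3$, and set $w_c=E_{ab'}$, $u_c=E_{ab}$, $v_c=E_{bb'}$ and $\psi_c=1$. This statement has value $\langle L,A_d^2\rangle$, which is the value of $L$ in $\mathcal L_{d+1}$.

*Step 3: A sweep halves the number of cells.* Take a chain of level $\ell<\log n$, and extend every table multilinearly in the bits of its arguments. The summand in (3) becomes a polynomial with coefficients in $\mathcal M^{\otimes3}$. Its degree in each bit is at most 5, because a bit appears in at most five tables. For fixed $L$, the value is linear on $\mathcal M^{\otimes3}$, so we can run a sweep with the variables ordered by cell. We claim that its output (2) is represented by a chain of level $\ell+1$, with the same $B$.

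The variables of cells $2c-1$ and $2c$ fill a complete subtree of the sweep. This subtree has fewer than $B/64$ internal nodes, and its root has at most $\log n$ proper ancestors. Say that the new cell $c$ *sees* these nodes, and let its variable $s'_c$ list their labels. This takes at most
$$
32\,(B/64+\log n)\le B
$$
bits. The new cells that see a given node form a nonempty interval. Hence labelings correspond exactly to sequences $(s'_c)$ in which adjacent cells agree on the nodes they both see.

By Lemma 3, $s'_c$ determines the points $\zeta_{2c-1},\zeta_{2c}\in\mathbb F^B$ substituted for the two old variables. It also determines $\alpha_\nu$ for every node $\nu$ that $c$ sees. Define
$$
u'_c(s'_c)=u_{2c-1}(\zeta_{2c-1})\otimes u_{2c}(\zeta_{2c}),\tag{4}
$$
and define $v'_c$ in the same way. Define $w'_c$ in the same way too, but multiply it by $\psi_{2c-1}(\zeta_{2c-1},\zeta_{2c})$, and by $\alpha_\nu$ for each $\nu$ such that $c$ is the leftmost cell that sees $\nu$. Finally, put
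$$
\psi'_c(s'_c,s'_{c+1})=\mathbb I\{s'_c\text{ and }s'_{c+1}\text{ agree}\}\ \psi_{2c}(\zeta_{2c},\zeta_{2c+1}).
$$
With these tables, (3) equals (2) term by term. We obtain a reduction $S_{\ell+1}$ from level $\ell$ to level $\ell+1$, of join depth $O(\log n)$.

*Step 4: The last cell.* At level $\log n$, the summand is $w(s)\otimes u(s)\otimes v(s)$, a polynomial in $B$ variables. Blocks $R_1,\ldots,R_{B/128}$ substitute field elements for these variables in turn. They leave a statement $w\otimes u\otimes v$, whose value is $\langle w,L\rangle\langle u,A_d\rangle\langle v,A_d\rangle$.

One more basic reduction $P$ leads to $\mathcal L_d$. From mode $a$, the controller moves to any $(y_1,y_2,y_3)\in\mathbb F^3$ with $y_1y_2y_3=a$. A uniform $\alpha\in\mathbb F^3$ is revealed, and she must move to $\sum_i\alpha_iy_i$. The output is
$$
\alpha_1\langle w,L\rangle E_{\mathrm{acc},\mathrm{acc}}+\alpha_2u+\alpha_3v.\tag{5}
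$$
Announcing the three true factors gives completeness. A false claim forces a false factor, so the error is $1/q$.

Now join these reductions from the right:
$$
S_1*\Big(S_2*\Big(\cdots*\Big(S_{\log n}*\big(R_1*(\cdots*(R_{B/128}*P))\big)\Big)\Big)\Big).\tag{6}
$$
Every displayed join has its output in the linear space $\mathcal L_d$. Every copy of $S_\ell$, $R_i$ or $P$ receives a single statement of the form it expects. Thus (6) is a reduction from $\mathcal L_{d+1}$ to $\mathcal L_d$ of join depth $O(\log n)$.

Join the $n'$ reductions (6), for $d=n'-1,\ldots,0$, along a complete binary tree. The depth is still $O(\log n)$. By Lemma 2, the board has width $O(\log n)$, and its length is between $n$ and $n^{O(1)}$. It can be written down in polynomial time.

Take the input statement $E_{\mathrm{start},\mathrm{acc}}$ and the initial mode $1$. Let $G=\langle L_{\mathrm{out}},A\rangle$, where $L_{\mathrm{out}}$ is the output. The value is $1$ if the machine accepts and at most $1/8$ otherwise.

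*Step 5: Computing $G$.* Store the scalar tables and the level-0 tables explicitly. By (4), an entry of any other table is a tensor product of two linear combinations of entries from the level below. Store its $2\cdot2^B$ coefficients. A chain then has polynomial size, and the updates in Step 3 take polynomial time.

Call a matrix *hierarchical* if it is a linear combination of the entries of a top-level table stored in this way. Matrix units are hierarchical, and so are $w,u,v$ in (5). By (1) and (5), every statement that arises in some $\mathcal L_d$ is a linear combination of $O(T)$ hierarchical matrices.

Two hierarchical matrices can be paired in polynomial time. At each cell, from the bottom level up, compute the $2^B\times2^B$ array of pairings between the entries of their tables. Each array follows from the two below it by bilinearity. This gives $\langle w,L\rangle$ in (5).

Finally, the transition rule is local, so
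$$
A=\sum_{\beta_0,\ldots,\beta_n}\bigotimes_{c=1}^n A^{(c)}(\beta_{c-1},\beta_c)
$$
for explicit $\Sigma\times\Sigma$ matrices $A^{(c)}(\cdot,\cdot)$, where $\beta_c\in\Sigma^2$ records two adjacent symbols. The same bottom-up computation, now indexed by a table entry and the two boundary values of $\beta$, pairs a hierarchical matrix with $A$.

Hence $G$ is computable in polynomial time from the machine's input and the noise, and a circuit for it can be built in polynomial time. □

### 4.3. Consequences for Pathwise Optimization

Recall that MA is the class of languages with polynomial-size proofs that can be checked in randomized polynomial time.

**Corollary 1.** *Suppose there is a polynomial $\pi$ such that every problem in Theorem 2 has a function $V$, computed by a circuit of size $\pi(T)$ and bounded in magnitude by $\pi(T)$, with $(FV)_0(i_0)\le J^*_0(i_0)+1/2$. Then PSPACE = MA.*

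**Proof.** Given a circuit for $V$, clip its output at $\pm\pi(T)$. One-step expectations are averages over a fixed alphabet, and the pathwise maximum is a longest path. So sampling estimates $(FV)_0(i_0)$ within $1/8$, with high probability, in polynomial time.

If the value is at most $1/8$, some circuit gives a bound of at most $5/8$. If the value is $1$, every circuit gives a bound of at least $1$. The complement of a PSPACE-complete language is therefore in MA, and PSPACE is closed under complement. □

The corollary covers linear architectures and neural networks of polynomial size and range, however much time is spent choosing them.

One can also try to avoid basis functions by iterating $F$ (Chen and Glasserman 2007). Chen et al. (2020) show that $T+1$ iterations reach $J^*$.

**Corollary 2.** *Let $k=\lceil\log T\rceil$, with $T$ large. If $(F^n0)_0(i_0)\le J^*_0(i_0)+1/8$ for all target problems with $k$ modes and horizon $T$, then $n\ge T^{\Omega(1)}$.*

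**Proof.** The first $n$ iterates are bounded by $T^{O(n)}$. Replacing $V$ by estimates with mean absolute error $\eta$ changes the pathwise maximum by at most $2kT\eta$ in mean. Nested simulation with $(kT)^{O(n)}$ paths per level therefore estimates $F^n0$ with mean absolute error $1/8$, using $(kT)^{O(n^2)}$ evaluations of $G$. Theorem 1 gives $n^2\log T=\Omega(T^c)$. □

## 5. Near Optimality of the Number of Modes

**Theorem 3.** *Let $0<\epsilon\le1$ and $\Lambda\triangleq\log(4kT/\epsilon)$. For an absolute constant $C$,*
$$
\log Q(k,T,\epsilon)\le(Ck\Lambda)^{6k+1}.
$$

Thus $Q(k,T,1/4)=\exp(T^{o(1)})$ for $k=o(\log T/\log\log T)$, whereas Theorem 1 gives $\exp(T^{\Omega(1)})$ for $k=\Omega(\log T)$. The proof reduces $k$ modes to $k-1$. We set $Q(0,\cdot,\cdot)=1$.

### 5.1. Preliminaries

Put $\eta=\epsilon/(kT\Lambda)^{C_0}$ for a large absolute constant $C_0$, and $N=\lceil\log((T+3)/\eta)\rceil=O(\Lambda)$.

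We let the state retain its past and enlarge it in *layers*. At every time, a layer appends $(kT)^{O(1)}$ estimates, obtained from fresh simulations of the preceding chain, along with decisions based on them. Each estimate concerns one of two kinds of quantity:

- a conditional expectation of a function of the path;
- the value, or one-step expected value, of a problem with $k-1$ modes.

All these quantities will be bounded by $T^{O(1)}$. Each is estimated with mean absolute error $\eta$ and clipped to its range. A layer therefore multiplies the cost of a simulation step by at most
$$
(kT/\eta)^{O(1)}\,Q\big(k-1,\,T+2,\,\eta/T^{O(1)}\big).\tag{7}
$$
The appended randomness is independent of the old chain's future, given its past. So earlier conditional expectations and optimal values are unchanged.

Call a random variable *negligible* if its mean absolute value is at most $(kTN)^{O(1)}\eta$, with an absolute exponent. Write $X\lesssim Y$ if $(X-Y)^+$ is negligible. To *produce* a process is to estimate it with negligible error.

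Below, decisions are made from estimates, and the processes we analyze are the exact ones defined by the decisions actually made. A choice that is greedy for the estimates is greedy for the exact quantities up to a negligible error. Errors from successive iterations will only be added, never compounded.

**Lemma 4.** *If $V\gtrsim\mathcal BV$ at all times and modes, then $V\gtrsim J^*$. The same holds with both inequalities reversed.*

**Proof.** Let $Z_t=\max_i((\mathcal BV)_t(i)-V_t(i))^+$. Backward induction gives $J^*_t(i)\le V_t(i)+\mathsf E_t\sum_{s\ge t}Z_s$. The reverse case is symmetric. □

This is a version, for several modes, of the smoothed linear programming bound of Desai et al. (2012, Theorem 5). It shows in particular that negligible changes in the rewards change the values negligibly. We call $V$ a *supersolution* if $V\gtrsim\mathcal BV$, and write $J[r,g]$ for the optimal value function with rewards $r,g$.

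### 5.2. Removing One Mode

A *lane* is the sequence of modes followed by a policy that does not stop before the horizon. Its next mode is known one period ahead. We may therefore relabel the modes so that the lane is always mode $0$. The next lemma uses multiplicative price updates, as in algorithms for positive linear programs (Luby and Nisan 1993).

**Lemma 5.** *Consider a problem with rewards bounded by 1 and horizon at most $T+2$, in which early stopping may be forbidden. Suppose a lane has zero move rewards and a nonnegative final reward. For each starting time $s$, $O(N)$ layers produce a supersolution $U$ on times $t\ge s$ and $N$ policies starting on the lane at time $s$, such that $U_s(0)\lesssim$ the sum of the conditional expected rewards of these policies.*

**Proof.** Give each period an adapted price $a_t$, initially $\eta$. Set $U_t(0)=\mathsf E_t\sum_{t'\ge t}a_{t'}$, and define $U$ off the lane by the Bellman recursion. This is a problem with $k-1$ modes, in which returning to the lane counts as stopping.

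The *surplus* at $t$ is the best value, under $U$, of stopping or leaving the lane at $t$, minus $U_t(0)$. Equivalently, it is the largest expected reward of one excursion from the lane, less the prices of the periods it occupies. An excursion that stops occupies all remaining periods. In particular, the surplus does not increase when prices rise.

In each round, use the policy that stops or leaves the lane when the estimated surplus is positive, and acts greedily off the lane. Call a period *idle* if the policy is on the lane and declines to leave. Call all other periods *busy*. An idle period has Bellman residual at least $-a_t$, and every other decision has residual $\gtrsim0$. Telescoping gives
$$
\mathsf E_s[\text{reward}]\ \gtrsim\ U_s(0)-\mathsf E_s\sum_{\text{idle}}a_t\ =\ \mathsf E_s\sum_{\text{busy}}a_t.
$$
Now double the price of every busy period. The right side is exactly the resulting increase in $U_s(0)$. Summing over $N$ rounds gives the stated bound.

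Consider the final prices. A period that was always busy has price at least $T+3$, so its surplus is nonpositive. Any other period had nonpositive estimated surplus in some round, and its surplus has not increased since. Staying on the lane satisfies the Bellman inequality because prices are nonnegative. Hence the final $U$ is a supersolution. □

**Lemma 6.** (i) *If move rewards lie in $[-1,0]$, early stopping is forbidden, and final rewards are zero, then $O(N^3)$ layers produce the optimal value function.*

(ii) *If $-1\le r\le0$, $r$ vanishes on a lane, and $0\le g\le1$, then $O(N)$ layers produce a supersolution $U$ for $(r,g)$ with $U\lesssim J[r,Ng]$ everywhere.*

**Proof.** (i) Treat all starting times and modes in parallel. Take any lane from the given start, and subtract its reward in each period from all moves in that period. The optimal value becomes the lane's optimality gap. By Lemma 5, a uniformly random one of the $N$ policies recovers a fraction $1/N$ of this gap in expectation, up to a negligible error. Use that policy as the next lane. After $N^2$ repetitions the gap is negligible.

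(ii) Apply Lemma 5 from every starting time $s$, obtaining $U^s$. Put $U_t(0)=\min_{s\le t}U^s_t(0)$, and define $U$ off the lane by the Bellman recursion. Backward induction gives $U\le U^s$ from time $s$ on. So $U$ inherits the supersolution inequalities on the lane from the minimizing $s$.

Since $r\le0$, we have $NJ[r,g]\le J[r,Ng]$. Hence $U_t(0)\le U^t_t(0)\lesssim J_t[r,Ng](0)$. Backward induction extends this bound off the lane. □

### 5.3. A Contraction

Put $\theta=1/(18N^2)$.

**Lemma 7.** *Suppose $-1\le r\le0$ and $0\le g\le1$. Then $O(N^3)$ layers produce a supersolution $H$ with $H\lesssim J^*+1-\theta/2$.*

**Proof.** It suffices to build, for each time $s$, a supersolution on times $t\ge s$ that satisfies the bound at $s$. The minimum over $s\le t$ is then a supersolution that satisfies it at every $t$. We build this supersolution from two processes, $X$ and $Y$.

*The process $X$.* Let $\bar r=\max\{r,-\theta\}$, and append two periods in which every move earns $-\theta$. Use Lemma 6(i) to produce the value function $W$ for $\bar r$ without early stopping. Note that $|W_t(i)-W_t(j)|\le\theta$.

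Let $\rho$ be the greedy lane that starts at time $s$ in a mode maximizing the estimate of $W_s$. Put $\ell_t=-\bar r_t(\rho_t,\rho_{t+1})\in[0,\theta]$. Let $\tau$ be the first time with $\sum_{t=s}^{\tau}\ell_t\ge2\theta$. This is a stopping time, and $\tau\le T+1$. Define
$$
X_t(i)=\mathbb I\{t\le\tau\}\Big(\theta+W_t(i)-W_t(\rho_t)-\mathsf E_t\sum_{t'=t}^{\tau}\ell_{t'}\Big).
$$
The Bellman equation and greediness give
$$
W_t(i)-W_t(\rho_t)\gtrsim\bar r_t(i,j)+\ell_t+\mathsf E_t\big[W_{t+1}(j)-W_{t+1}(\rho_{t+1})\big].
$$
Using also $\theta+W_{t+1}(j)-W_{t+1}(\rho_{t+1})\ge0$ at $t=\tau$, and $r\le0$ afterwards, we get
$$
X_t(i)\gtrsim r_t(i,j)+\mathsf E_tX_{t+1}(j),\qquad X\ge-3\theta,\qquad X_s\lesssim-\theta.\tag{8}
$$

*The process $Y$.* Put $g^1_t=(g_t-1+N^{-2})^+\,\mathbb I\{t\le\tau\}$, so that $N^2g^1\le g$. We construct a supersolution $Y$ for $(r,g^1)$ with
$$
Y_s\lesssim J^*_s+2\theta.\tag{9}
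$$

Let $b\le T$ be the first time with $\ell_b=\theta$. Let $r^0$ be $r$ with all lane moves made free. Let $r^b$ be the same, except that the move at time $b$ keeps its reward.

Apply Lemma 6(ii) to $(r^0,g^1)$ to obtain $U^1$. Let $g^2$ equal $g^1$ before $b$ and $0$ after $b$. At time $b$, let
$$
g^2_b(i)=\max\Big\{g^1_b(i),\ \max_j\big(r_b(i,j)+\mathsf E_bU^1_{b+1}(j)\big)\Big\},
$$
omitting the second term if $b=T$. Since $r^0=r^b$ after $b$, we have $g^2_b\lesssim J_b[r^b,Ng^1]\le1$. So clipping $g^2$ at $1$ changes it negligibly. Apply Lemma 6(ii) to $(r^0,g^2)$ to obtain $U^2$.

Let $Y=U^2$ through time $b$ and $Y=U^1$ afterwards. By construction, $Y$ is a supersolution for $(r,g^1)$. The process equal to $J[r^b,N^2g^1]$ through time $b$, and to $0$ afterwards, is a supersolution for $(r^0,Ng^2)$. Lemmas 4 and 6(ii) therefore give $Y_s\lesssim J_s[r^b,N^2g^1]$.

In this last problem it is optimal to stop by time $\tau$. The losses $\ell_t$ before $\tau$ total less than $2\theta$. Hence every lane move before $\tau$, other than at $b$, has $\ell_t<\theta$ and true reward $-\ell_t$. Making these moves free gains less than $2\theta$. Since $N^2g^1\le g$, (9) follows.

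*The combination.* Set $H=1+\frac56X+\frac16Y$. It satisfies the Bellman inequalities for moves, because $X$ and $Y$ do. For $t\le\tau$,
$$
H_t\gtrsim1-3\theta+\tfrac16(g_t-1+N^{-2})=1+\tfrac16(g_t-1)\ge g_t.
$$
For $t>\tau$, we have $H_t\gtrsim1\ge g_t$. So $H$ is a supersolution. By (8), (9) and $J^*\ge0$,
$$
H_s\lesssim1-\tfrac56\theta+\tfrac16(J^*_s+2\theta)\le J^*_s+1-\theta/2.\qquad\square
$$

**Proof of Theorem 3.** Replace $r_t$ by $r_t-1$ and $g_t$ by $g_t+t+1$. This raises the value by $1$. After division by $T+2$, the problem satisfies the assumptions of Lemma 7.

Given such a problem, produce $H$ and put $\delta=1-\theta/2$. The process $\tilde J=J^*-H+\delta$ is the optimal value function for the rewards
$$
r_t(i,j)+\mathsf E_tH_{t+1}(j)-H_t(i)\qquad\text{and}\qquad g_t(i)-H_t(i)+\delta.
$$
Moreover, $0\lesssim\tilde J\lesssim\delta$. Estimate these rewards, and clip them to $[-\delta,0]$ and $[0,\delta]$, respectively.

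Clipping from above is negligible because $H$ is a supersolution. Clipping from below creates only options whose value under $\tilde J$ is $\lesssim0$. So $\tilde J$ satisfies the Bellman equation of the clipped problem up to negligible errors, and Lemma 4 applies. After rescaling,
$$
J^*=H-\delta+\delta J'+\text{a negligible term},
$$
where $J'$ is the value function of a new problem that satisfies the assumptions of Lemma 7 exactly.

Repeat this $O(N^3)$ times, until the coefficient of the remaining value function is at most $\eta$. The errors add, and for $C_0$ large their total mean in the original scale is at most $\epsilon$. We have used $O(N^6)$ layers, so (7) gives
$$
\log Q(k,T,\epsilon)\le O(\Lambda^6)\Big(\Lambda+\log Q\big(k-1,\,T+2,\,\epsilon/(kT\Lambda)^{O(1)}\big)\Big).
$$
Through the $k$ levels of this recursion, the horizon stays at most $T+2k$ and the logarithmic parameter stays $O(k\Lambda)$. The theorem follows. □

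## 6. Conclusion

An exogenous source of randomness and an easy pathwise problem do not make stochastic control tractable. Logarithmically many modes suffice for PSPACE-hardness, and in the simulation model this number is nearly the smallest that forces cost $\exp(T^{\Omega(1)})$. Unless PSPACE = MA, guarantees for polynomial-size penalties at this number of modes must use further structure in the model. Two questions remain:

- *The exact threshold.* Theorems 1 and 3 place the onset of $\exp(T^{\Omega(1)})$ cost between orders $\log T/\log\log T$ and $\log T$. We do not know which end is correct.
- *Natural payoffs.* Our instances have very large constants and payoffs that are far from smooth. It would be useful to know which features of energy and financial models rule out the amplification of Lemma 1.
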